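# Identifying the least predictable Gaussian processes in a Hölder class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a Gaussian process on $[0,1]$ whose $r$-th mean-square derivative is $\beta$-Hölder with constant $C_1$, $0<\beta<1$, and whose mean has a bounded derivative of order $r+1$. Suppose that its interpolation errors obey the lower bound of Plaskota, Ritter and Wasilkowski with constant $C_2$. First, we find the largest possible value of $C_2/C_1$. It is attained by the $r$-fold integrated fractional Brownian motion $B$. Next, we show that on compact subintervals of $]0,1[$ every process attaining it is the sum of $C_1B$ and a process of Sobolev order $r+\min(1,\beta+1/2)$. On these intervals, the extremal laws are all equivalent to that of $C_1B$ if and only if $\beta\le1/2$. Finally, on the whole line, two variance inequalities characterize the increments of fractional Brownian motion among centered Gaussian processes, provided that $\beta\le1/2$ or the increments are stationary.

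## 1 Introduction

Let $X=\{X(t),\,t\in[0,1]\}$ be a real Gaussian process. To estimate its number $r$ of mean-square derivatives, Blanke and Vial (2008) impose two opposite conditions. A Hölder condition on $X^{(r)}$, with exponent $\beta$ and constant $C_1$, makes interpolation accurate. A condition of Plaskota, Ritter and Wasilkowski (2002), with constant $C_2$, keeps it from being too accurate. We ask how large $C_2$ can be for a given $C_1$, and what a process must look like to reach the maximum.

We have found no earlier study of this extremal problem. The literature establishes lower bounds for given processes. Pitt (1978) treats fractional Brownian motion (fBm), and Plaskota et al. (2002) treat its integrals, with the exact constant for $\beta=1/2$. The one-sided prediction error of fBm comes from Mandelbrot and Van Ness (1968). The two-sided error is, in analytic terms, the diagonal of Boggio's Green function (Dipierro and Grunau, 2017). What is new here is an upper bound valid for the whole class, together with the study of equality.

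That study is related to two other lines of work. Mishura and Valkeila (2011) and Hu, Nualart and Song (2009) characterize fBm without assuming it Gaussian, but they require a fractional transform of the process to be a martingale. Shepp (1966), Hitsuda (1968), Cheridito (2001) and Picard (2011) decide equivalence with Brownian motion or fBm from a covariance or an integral representation. We assume only inequalities between variances, and the martingale and the representation have to be constructed.

Section 2 gives the assumptions and examples. In Section 3, an identity between increments and prediction errors yields the sharp bound on $C_2/C_1$. Section 4 describes the extremal processes and shows a change of behavior at $\beta=1/2$. It also gives the limit, for these processes, of the empirical criterion of Blanke and Vial. All proofs are in Section 5.

## 2 The general framework

### 2.1 Assumptions

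Fix an integer $r\ge0$ and $\beta\in\,]0,1[$. Put $s=r+\beta$ and $\sigma=s+1/2$.

**Assumption 2.1 (A2.1)** There are constants $C_1,C_2>0$ such that:

(i) $X$ is $r$ times continuously differentiable in quadratic mean; we write $Z=X^{(r)}$;

(ii) $\mathrm E(Z(t)-Z(u))^2\le C_1^2|t-u|^{2\beta}$ for $t,u\in[0,1]$;

(iii) $\mu=\mathrm EX$ has a bounded derivative of order $r+1$;

(iv) for $0\le a<t<b\le1$,
$$\operatorname{Var}\big(X(t)\mid X(u),\,u\notin\,]a,b[\big)\ge C_2^2\Big(\frac{(b-t)(t-a)}{b-a}\Big)^{2s}.$$

This is the first assumption of Blanke and Vial (2008). They also allow $\beta=0$, but Taylor's formula shows that (i) and (iv) are then incompatible. Their second assumption, on derivatives of the covariance off the diagonal, is not used here.

Define
$$c_\beta=\Gamma(2\beta+1)\sin\pi\beta,\qquad \kappa=\Big(\frac{c_\beta}{2s\,\Gamma(s+1/2)^2}\Big)^{1/2},\qquad k(x)=\kappa\sqrt{2s}\,x^{s-1/2}1_{x>0}.$$
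We call $X$ **extremal** if A2.1 holds with $C_2=\kappa C_1$.

Write $\hat f(\lambda)=\int e^{-i\lambda t}f(t)\,dt$, and let $\Lambda$ be the fractional derivative with multiplier $c_\beta^{-1/2}(i\lambda)^\sigma$. We use two standard facts about compactly supported $f$. First, $k*\Lambda f=f$. Second, if $f$ vanishes on $]-\infty,a[$, then so does $\Lambda f$.

### 2.2 Examples

Condition (iv) for the first two examples is supplied by Proposition 3.1.

**Example 1** *Integrated fBm.* If $W$ is a two-sided Brownian motion, then
$$\frac{\sqrt{c_\beta}}{\Gamma(\beta+1/2)}\int_{\mathbb R}\big((t-u)_+^{\beta-1/2}-(-u)_+^{\beta-1/2}\big)\,dW(u)\tag{2.1}$$
is a standard fBm (Mandelbrot and Van Ness, 1968). Let $B$ be its $r$-fold integral from $0$. It is the sum of
$$L(t)=\int_0^tk(t-u)\,dW(u)$$
and an independent process, and it is extremal with $C_1=1$.

**Example 2** *Lipschitz perturbations.* Let $\beta\ne1/2$. In (2.1), the range $u\in[-1,0]$ contributes at least $c_0^2h^2$, for some $c_0>0$, to the variance of an increment of length $h$ inside $[0,1]$. Hence the corresponding increment of $L^{(r)}$ has variance at most $h^{2\beta}-c_0^2h^2$. So $L+G$ is extremal whenever $G$ is an independent centered Gaussian process and $G^{(r)}$ is $c_0$-Lipschitz in quadratic mean.

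**Example 3** *Bridges.* For $r=0$ and $\beta=1/2$ we have $\kappa=1$, and the Brownian bridge is extremal. So is the stationary process with covariance $1-\lambda|t-u|$, $0<\lambda\le2$, which is $\sqrt{2\lambda}$ times a bridge plus an independent affine function.

## 3 Results on prediction errors

### 3.1 A preliminary result

Let $X$ be centered and satisfy A2.1(i)(ii) with $C_1=1$. We regard it as a curve in a separable Gaussian Hilbert space with norm $\|\cdot\|$. Let $(\mathcal G_u)_{u\in\mathbb R}$ be increasing closed subspaces with $X(u)\in\mathcal G_u$ for $u\in[0,1]$, and let $\Pi_u$ be the projection on $\mathcal G_u$. Except in Section 5.7, $\mathcal G_u$ is spanned by the values of $X$ up to time $u$. Set
$$D(t,h)=1-\frac{\|Z(t+h)-Z(t)\|^2}{h^{2\beta}},\qquad v(t,h)=\frac{\|X(t)-\Pi_{t-h}X(t)\|^2}{\kappa^2h^{2s}}.$$

Fix a smooth function $\chi$ supported in $[2h_0,1-2h_0]$, where $h_0>0$. By Taylor's formula, $v$ is bounded for $t\in\operatorname{supp}\chi$ and $h>0$. Put
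$$Y=\chi X,\qquad \xi=\Lambda Y,\qquad g(x)=\sqrt{2s}\,x^{s-1/2}1_{0<x<1},$$
$$g_h=h^{-1/2}g(\cdot/h),\qquad U_h=g_h*\xi.$$
With $\bar\chi(t)=(\chi(t)+\chi(t+h))/2$, define
$$\mathcal D(h)=1_{h\le h_0}\int\bar\chi(t)^2D(t,h)\,dt,\qquad \mathcal V(h)=\int\chi(t)^2\big(v(t,h)-1\big)\,dt,$$
$$\mathcal M(h)=\int_{\mathbb R}\|\Pi_{t-h}U_h(t)\|^2\,dt.$$
Here $\mathcal D\ge0$ is the slack in the Hölder condition, and $\mathcal V$ is the excess of the prediction error over that of $B$. The term $\mathcal M\ge0$ is the loss from predicting $Y$ with the formula that is optimal for $B$.

The functions
$$\Phi(x)=\frac{c_\beta}{\pi}\,\frac{|e^{ix}-1|^2}{x^{2\beta+1}},\qquad \Psi(x)=\frac{|\hat g(x)|^2}{\pi}$$
are probability densities on $]0,\infty[$. So are $\Phi_\varepsilon(h)=\varepsilon h^{-2}\Phi(\varepsilon/h)$ and $\Psi_\varepsilon(h)=\varepsilon h^{-2}\Psi(\varepsilon/h)$, which concentrate at $0$ as $\varepsilon\to0$.

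**Lemma 3.1** *For every $\varepsilon>0$,*
$$\int_0^\infty\mathcal D\,\Psi_\varepsilon\,dh+\int_0^\infty(\mathcal V+\mathcal M)\,\Phi_\varepsilon\,dh=\int_0^\infty\rho\,\Psi_\varepsilon\,dh,\tag{3.1}$$
*where $|\rho(h)|\le C\min(h,1)^{2-2\beta}$. The constant depends only on $r$, $\beta$, $\chi$ and a bound for $\|X^{(j)}\|$, $j\le r$.*

The identity rests on the commutativity of multiplicative convolution, a familiar device in Tauberian theory. We exploit it through positivity and semicontinuity, in the spirit of the sum rules of Killip and Simon (2003).

### 3.2 The sharp bound

**Theorem 3.1**

*(a) Under A2.1(i)(ii), for almost every $t\in\,]0,1[$,*
$$\liminf_{h\downarrow0}\frac{\operatorname{Var}(X(t)\mid X(u),\,u\le t-h)}{h^{2s}}\le\kappa^2\limsup_{h\downarrow0}\frac{\mathrm E(Z(t+h)-Z(t))^2}{h^{2\beta}}.$$

*(b) Under A2.1, $C_2\le\kappa C_1$.*

The next statement shows that $\kappa$ cannot be lowered. It is essentially the diagonal of Boggio's formula. We include a short proof by the classical Möbius invariance.

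**Proposition 3.1** *If $G$ is a Gaussian process independent of $L$, then $L+G$ satisfies A2.1(iv) with $C_2=\kappa$.*

**Remarks**

- For $\beta=1/2$ we get $\kappa^2=1/((2r+1)(r!)^2)$. The constant found by Plaskota et al. (2002) for integrated Brownian motion is therefore the largest in the class.
- Taylor's formula alone gives $C_2/C_1\le\Gamma(\beta+1)/\Gamma(s+1)$. For $r=0$ this bound is $1$, whereas $\kappa\to1/\sqrt2$ as $\beta\to0$ and $\kappa\to0$ as $\beta\to1$.

## 4 The extremal processes

### 4.1 Their structure

The examples show that there are many extremal processes. Our main result says that, away from the endpoints, each is a smoother perturbation of a multiple of $B$. We write $H^\tau$ for the $L^2$ Sobolev space of order $\tau$.

**Theorem 4.1** *Let $X$ be extremal and $0<a<b<1$. On an enlarged probability space there is a copy of $B$ such that*
$$\mathrm E\,\|X-C_1B\|_{H^\tau[a,b]}^2<\infty,\qquad\tau=r+\min(1,\beta+1/2).$$

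Divide $[0,1]$ into $n$ equal cells. On each cell, let $\widetilde X_q$ be the Lagrange interpolant of degree $q$ at $q+1$ equally spaced knots, endpoints included. The criterion from which Blanke and Vial estimate $r$ is
$$T_n(X)=\frac1{nq}\sum_{j=0}^{nq-1}\big(X-\widetilde X_q\big)^2\Big(\frac{j+1/2}{nq}\Big).$$

**Corollary 4.1** *If $X$ is extremal and $q\ge\max(r,1)$, then $n^{2s}T_n(X)\to C_1^2\,\mathrm E\,T_1(B)$ in $L^1$.*

Exact constants for interpolation errors are usually derived under local stationarity, as in Seleznjev (2000). No such hypothesis is made here.

### 4.2 Equivalence and uniqueness

**Theorem 4.2**

*(i) Let $\beta\le1/2$ and $0<a<b<1$. For every extremal $X$, the laws of $X$ and $C_1B$ on $C[a,b]$ are equivalent.*

*(ii) Let $\beta>1/2$. There is an extremal process with $C_1=1$ whose law is singular to that of $B$ on every interval $[a,b]$, $0<a<b<1$. For this process, the conclusion of Theorem 4.1 fails for every $\tau>r+1$.*

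The Brownian bridge shows that (i) can fail for $b=1$.

**Remark 4.1** Taking $a=t-h$ and $b=1$ in A2.1(iv), we see that an extremal process satisfies
$$\operatorname{Var}(X(t)\mid X(u),\,u\le t-h)\ge\kappa^2C_1^2h^{2s}\big(1-O(h)\big),\tag{4.1}$$
uniformly on compact subsets of $]0,1[$. Theorem 4.1, Corollary 4.1 and Theorem 4.2(i) use only A2.1(i)–(iii) and (4.1). For instance, they also cover the Ornstein–Uhlenbeck process.

We turn to the whole line. Let $Z$ be a centered Gaussian process on $\mathbb R$, let $X$ be an $r$-fold primitive of $Z$, and put
$$\mathcal R(t,h)=X(t)-\sum_{j=0}^r\frac{h^j}{j!}X^{(j)}(t-h).$$
Consider the following conditions, for all $t\in\mathbb R$ and $h>0$:
$$\begin{aligned}&\mathrm E(Z(t)-Z(t-h))^2\le h^{2\beta},\\&\operatorname{Var}\big(\mathcal R(t,h)\mid Z(u)-Z(u'),\ u,u'\le t-h\big)\ge\kappa^2h^{2s}.\end{aligned}\tag{4.2}$$
By (2.1), standard fBm satisfies them.

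**Theorem 4.3** *Assume (4.2). If $\beta\le1/2$, or if $Z$ has stationary increments, then $Z-Z(0)$ is a standard fBm of index $\beta$.*

We do not know whether stationarity of the increments can be dropped when $\beta>1/2$.

## 5 Proofs

Centering preserves A2.1(i)(ii)(iv). Unless the mean is mentioned, we take $X$ centered and $C_1=1$. For vector-valued $F$, we write $\|F\|_2^2=\int_{\mathbb R}\|F(t)\|^2dt$. The constant $C$ may change at each occurrence.

### 5.1 Proof of Lemma 3.1

Write $\Delta F(t)=F(t+h)-F(t)$ and $\bar F(t)=(F(t+h)+F(t))/2$. Set
$$\mathcal I(h)=h^{-2\beta}\|\Delta Y^{(r)}\|_2^2,\qquad\mathcal J(h)=\|U_h\|_2^2.$$

**(a) A spectral identity.** By Plancherel's theorem,
$$\mathcal I(h)=\int_0^\infty h\Phi(h\lambda)\|\hat\xi(\lambda)\|^2d\lambda,\qquad\mathcal J(h)=\int_0^\infty h\Psi(h\lambda)\|\hat\xi(\lambda)\|^2d\lambda.\tag{5.1}$$
The function $\mathcal I$ is bounded, so $Y\in H^\nu$ for all $\nu<s$. Also $|\hat g(x)|\le C(1+|x|)^{-\min(1,\sigma)}$ with $\min(1,\sigma)>1/2$. Hence $\mathcal J(h)<\infty$.

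The substitution $h\mapsto\varepsilon/(h\lambda)$ gives
$$\int_0^\infty\Phi(h\lambda)\Psi(\varepsilon/h)\frac{dh}h=\int_0^\infty\Psi(h\lambda)\Phi(\varepsilon/h)\frac{dh}h.$$
By Tonelli's theorem,
$$\int\mathcal I\,\Psi_\varepsilon\,dh=\int\mathcal J\,\Phi_\varepsilon\,dh.\tag{5.2}$$

**(b) Study of $\mathcal J$.** Let $\eta\perp\mathcal G_a$ and $y=\langle Y,\eta\rangle$. Both $y$ and $\Lambda y$ vanish on $]-\infty,a[$. Since $\kappa h^sg_h=k1_{]0,h[}$, the function
$$y-\kappa h^s\langle U_h,\eta\rangle=(k1_{[h,\infty[})*\Lambda y$$
vanishes on $]-\infty,a+h[$. Apply this to all rational $a$ and to a countable dense set of $\eta$. By separability, the family $(\mathcal G_u)$ has at most countably many discontinuities. Therefore
$$Y(t)-\kappa h^sU_h(t)\in\mathcal G_{t-h}\quad\text{for almost every }t.\tag{5.3}$$
Thus $\|(I-\Pi_{t-h})U_h(t)\|^2=\chi(t)^2v(t,h)$, and
$$\mathcal J=\int\chi^2+\mathcal V+\mathcal M.\tag{5.4}$$

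**(c) Study of $\mathcal I$.** We claim that, for $h\le h_0$,
$$\|\Delta Y^{(r)}\|_2^2=\int\bar\chi^2\|\Delta Z\|^2dt+O(h^2).\tag{5.5}$$
If $r\ge1$, put $P=X^{(r-1)}$. Leibniz's rule gives $Y^{(r)}=\chi Z+r\chi'P+Q$, with $Q$ of class $C^2$. Hence
$$\Delta Y^{(r)}=\bar\chi\,\Delta Z+\Delta\chi\,\bar Z+r\overline{\chi'}\,\Delta P+F,\qquad F=r\,\Delta\chi'\,\bar P+\Delta Q.$$
If $r=0$, only the first two terms are present. Every term after the first is $O(h)$, and so is $F'$. It remains to bound their inner products with the first term. Summation or integration by parts, using $P'=Z$, gives
$$\int\bar\chi\,\Delta\chi\,\langle\Delta Z,\bar Z\rangle=\frac14\int\Delta(\chi^2)\,\Delta(\|Z\|^2)=O(h^2),$$
$$\int\bar\chi\,\overline{\chi'}\,\langle\Delta Z,\Delta P\rangle=-\frac12\int(\bar\chi\,\overline{\chi'})'\,\|\Delta P\|^2=O(h^2),$$
$$\int\langle\Delta Z,\bar\chi F\rangle=-\int\langle\Delta P,(\bar\chi F)'\rangle=O(h^2).$$
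This proves (5.5).

Define $\rho=\mathcal I-\int\chi^2+\mathcal D$. Since $\int\bar\chi^2=\int\chi^2-\frac14\int(\Delta\chi)^2$, relation (5.5) gives $\rho(h)=O(h^{2-2\beta})$ for $h\le h_0$. For $h>h_0$, $\rho$ is bounded. Substituting this definition and (5.4) in (5.2) gives (3.1). ∎

### 5.2 Proof of Theorem 3.1

(a) Drop $\mathcal M$ from (3.1), substitute $h=\varepsilon/x$, and let $\varepsilon\to0$. The right side tends to $0$, so Fatou's lemma gives
$$\int\chi(t)^2\Big(\liminf_{h\downarrow0}D(t,h)+\liminf_{h\downarrow0}v(t,h)-1\Big)dt\le0.$$
Since $\chi$ is arbitrary, the bracket is nonpositive almost everywhere. This is the claim.

(b) Taking $a=t-h$ and $b=1$ in A2.1(iv) gives
$$\kappa^2v(t,h)\ge C_2^2\Big(\frac{1-t}{1-t+h}\Big)^{2s}.$$
Now apply (a). ∎

### 5.3 Proof of Proposition 3.1

We may take $G$ independent of $W$ on $[0,\infty[$. For $f\in C_c^\infty(]a,b[)$, the variable $\eta=\int_0^\infty\Lambda f\,dW$ has covariance $f(u)$ with $(L+G)(u)$. It is therefore independent of the values of $L+G$ outside $]a,b[$. By the Cauchy–Schwarz inequality, the conditional variance in A2.1(iv) is at least $f(t)^2/\|\Lambda f\|_2^2$. In bounding the supremum of this ratio, we may translate so that $a=0$.

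We first treat the half-line. For $\varphi\in C_c^\infty(]0,\infty[)$, the function $F=e^{-\varepsilon x}(k*\varphi)$ is a Schwartz function supported in $]0,\infty[$. Since $|\lambda|\le|\varepsilon+i\lambda|$, we have $\|\Lambda F\|_2\le\|\varphi\|_2$. Truncating $F$ smoothly far to the right, letting $\varepsilon\to0$ and optimizing over $\varphi$, we obtain
$$\sup_{F\in C_c^\infty(]0,\infty[)}\frac{F(u)^2}{\|\Lambda F\|_2^2}\ge\int_0^uk^2=\kappa^2u^{2s}.\tag{5.6}$$

Now let $u(x)=x/(1-x/b)$. For $F\in C_c^\infty(]0,\infty[)$, set $f_z(x)=(1-x/b)^{2z-1}F(u(x))$, which belongs to $C_c^\infty(]0,b[)$. For $-1/2<z<0$, a change of variables gives
$$\iint\frac{f_z(x)f_z(y)}{|x-y|^{2z+1}}\,dx\,dy=\iint\frac{F(x)F(y)}{|x-y|^{2z+1}}\,dx\,dy.$$
In Fourier terms,
$$\int|\lambda|^{2z}\hat f_z(\lambda)\hat f_z(-\lambda)\,d\lambda=\int|\lambda|^{2z}|\hat F(\lambda)|^2d\lambda.$$
Both sides are analytic for $\operatorname{Re}z>-1/2$, so $\|\Lambda f_\sigma\|_2=\|\Lambda F\|_2$. By (5.6), the conditional variance is at least
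$$(1-t/b)^{4s}\kappa^2u(t)^{2s}=\kappa^2\big(t(b-t)/b\big)^{2s}.\qquad∎$$

### 5.4 Proof of Theorem 4.1

We show that $\xi$ is a white noise of intensity $\chi^2$ plus a more regular term. As in Rao's (1969) proof of the Doob–Meyer theorem, we separate innovation and predictable parts at each scale and pass to the limit.

**(a) The predictable part is small.** By (4.1), $\mathcal V(h)\ge-C\min(h,1)$. For $h\ge\varepsilon$,
$$\Psi_\varepsilon(h)\le C\varepsilon h^{-2},\qquad\Phi_\varepsilon(h)\asymp\varepsilon^{2-2\beta}h^{2\beta-3}.$$
Splitting the integrals at $h=\varepsilon$, we deduce from (3.1) that, for $\varepsilon\le1/2$,
$$\int\mathcal D\,\Psi_\varepsilon+\int\mathcal M\,\Phi_\varepsilon\le C\begin{cases}\varepsilon,&\beta<1/2,\\ \varepsilon\ln(1/\varepsilon),&\beta=1/2,\\ \varepsilon^{2-2\beta},&\beta>1/2.\end{cases}\tag{5.7}$$

For $j\ge0$, choose $h_j\in[2^{-j-1},2^{-j}]$ at which $\mathcal M$ does not exceed its average over that interval. Let $\gamma=\int g$ and $p_j=\gamma^{-1}h_j^{-1/2}g_{h_j}$, a probability density on $[0,h_j]$. Write
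$$p_j*\xi=N_j+A_j,\qquad A_j(t)=\Pi_{t-h_j}(p_j*\xi)(t),\qquad\alpha_j=\|A_j\|_2.$$
By (5.3), $N_j$ is supported in $[0,1]$, and
$$N_j(t)\in\mathcal G_t\ominus\mathcal G_{t-h_j},\qquad\|N_j(t)\|^2\le C/h_j.\tag{5.8}$$

We have $\alpha_j^2=\mathcal M(h_j)/(\gamma^2h_j)$. Take $\varepsilon=2^{-J-1}$ in (5.7). In the three cases, $\sum_{j\le J}2^{j(1-2\beta)}\alpha_j^2$ is respectively $O(2^{J(1-2\beta)})$, $O(J)$ and $O(1)$. Consequently,
$$\liminf_j\alpha_j<\infty\ \text{ if }\beta\le\tfrac12,\qquad\sum_j2^{j(1-2\beta)}\alpha_j^2<\infty\ \text{ if }\beta>\tfrac12.\tag{5.9}$$
The same bounds show that $\delta_j=\sum_{i\ge j}2^{-i/2}\alpha_i$ is finite in every case.

**(b) The innovation part converges.** Suppose that $d(t)\in\mathcal G_t\ominus\mathcal G_{t-\ell}$ for almost every $t$. Then $d(t)\perp d(u)$ when $|t-u|>\ell$, so
$$\Big\|\int\varphi(t)d(t)\,dt\Big\|^2\le2\ell\int|\varphi(t)|^2\|d(t)\|^2dt.\tag{5.10}$$
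Since convolutions commute,
$$d_j:=p_{j+1}*N_j-p_j*N_{j+1}=p_j*A_{j+1}-p_{j+1}*A_j.$$
The first expression shows that (5.10) applies to $d_j$ with $\ell=2^{1-j}$. The second gives $\|d_j\|_2\le\alpha_j+\alpha_{j+1}$. Hence
$$\sup_\lambda\|\hat d_j(\lambda)\|\le2^{1-j/2}(\alpha_j+\alpha_{j+1}).$$

For $|\lambda|\le2^j$ we have $|\hat p_j(\lambda)|\ge\cos1>1/2$. On this range put $m_j=\hat N_j/\hat p_j$. Then $m_j-m_{j+1}=\hat d_j/(\hat p_j\hat p_{j+1})$. So $m_j(\lambda)$ has a limit $m(\lambda)$ for every $\lambda$, and
$$\|m(\lambda)-m_j(\lambda)\|\le C\delta_j\quad\text{for }|\lambda|\le2^j.\tag{5.11}$$
Since $\hat p_j\to1$, also $\hat N_j\to m$ pointwise.

By (5.8) and (5.10), the maps $\varphi\mapsto\int\varphi N_j$ are uniformly bounded on $L^2[0,1]$. They converge on the exponentials, hence on all of $L^2[0,1]$. Set $M(t)=\lim_j\int_0^tN_j$.

Clearly $M(t)\in\mathcal G_t$. For $u<t$ we have $M(t)-M(u)\perp\mathcal G_u$, because $\int_{u+h_j}^tN_j\perp\mathcal G_u$ and $\|\int_u^{u+h_j}N_j\|^2\le Ch_j$. Thus $M$ is a Gaussian martingale, with $\|M(t)-M(u)\|^2=\int_u^tw$ for a bounded function $w$ supported in $[0,1]$. Its distributional derivative $\dot M$ has Fourier transform $m$.

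**(c) The remainder.** Put $A=\xi-\dot M$ and $\theta=\max(0,\beta-1/2)$. We prove that $A\in H^{-\theta}$. For $|\lambda|\le2^j$,
$$\hat A=\hat A_j/\hat p_j+(m_j-m).$$
If $\beta\le1/2$, then $\hat A_j\to\hat A$ almost everywhere, and (5.9) with Fatou's lemma gives $A\in L^2$.

If $\beta>1/2$, then (5.11) gives
$$\int_{|\lambda|\le2^j}\|\hat A\|^2d\lambda\le C(\alpha_j^2+2^j\delta_j^2).$$
Multiply by $2^{j(1-2\beta)}$ and sum over $j$. The first series converges by (5.9). For the second, note that
$$2^{j(1-\beta)}\delta_j=\sum_{i\ge j}2^{-(i-j)(1-\beta)}\,2^{i(1/2-\beta)}\alpha_i$$
is the convolution of an $\ell^1$ sequence with an $\ell^2$ sequence. Hence $\int(1+|\lambda|)^{1-2\beta}\|\hat A\|^2d\lambda<\infty$.

**(d) The intensity is $\chi^2$.** For $h\le1$ we have $h|\hat g(h\lambda)|^2\le Ch^{1-2\theta}(1+|\lambda|)^{-2\theta}$. Therefore $\|g_h*A\|_2\to0$ as $h\to0$. Moreover $\|(g_h*\dot M)(t)\|^2=(g_h^2*w)(t)$, and $g_h^2$ is an approximate identity. It follows that $\|U_h(\cdot)\|^2\to w$ in $L^1$.

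By (5.3) and (4.1), $\|U_h(t)\|^2\ge\chi(t)^2(1-Ch)$. Hence $w\ge\chi^2$. On the other hand, $\mathcal J(h)\to\int w$ and $\mathcal I\le\int\chi^2+\rho$. Letting $\varepsilon\to0$ in (5.2), Fatou's lemma gives $\int w\le\int\chi^2$. Thus $w=\chi^2$.

**(e) Conclusion.** Choose $a'\in\,]0,a[$ and take $\chi=1$ on $[a',b]$. Then $M$ has standard Brownian increments on $[a',b]$. Extend them, by independent increments elsewhere, to a two-sided Brownian motion $W$. Since $Y=k*\xi$, for $t\in[a,b]$ we have
$$X(t)=\int_{a'}^tk(t-u)\,dW(u)+\int_0^{a'}k(t-u)\,dM(u)+(k*A)(t).\tag{5.12}$$

Construct $B$ from $W$ as in Example 1. On $[a,b]$, the sum of the first two terms of (5.12) differs from $B$ by a process that is infinitely differentiable in quadratic mean.

The distribution $A$ is supported in $[0,\infty[$, so $e^{-t}A\in H^{-\theta}$. The Fourier transform of $e^{-t}(k*A)$ is $\sqrt{c_\beta}(1+i\lambda)^{-\sigma}$ times that of $e^{-t}A$. So $k*A$ is locally in $H^{\sigma-\theta}=H^\tau$. Finally, the mean belongs to $H^{r+1}[a,b]$ by A2.1(iii). ∎

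### 5.5 Proof of Corollary 4.1

We keep the mean here. The interpolant reproduces polynomials of degree at most $r$. So the errors for $B$ on a cell depend only on the increments of fBm on that cell. Self-similarity and the ergodic theorem give $n^{2s}T_n(B)\to\mathrm E\,T_1(B)$ in $L^1$.

By Taylor's formula, the mean-square interpolation errors of $X$ and $B$ are uniformly $O(n^{-2s})$. The cells not contained in $[a,b]$ therefore contribute at most $C(a+1-b+1/n)$ to $\mathrm E\,n^{2s}T_n$, for either process.

On $[a,b]$, write $X=B+R$ as in Theorem 4.1. We have $\tau>1/2$ and $r<\tau\le r+1$. On each cell $I\subset[a,b]$, the Sobolev and Poincaré inequalities and scaling give
$$\sup_I|R-\widetilde R_q|^2\le Cn^{1-2\tau}|R|_{H^\tau(I)}^2.$$
The squared seminorms sum to at most $|R|_{H^\tau[a,b]}^2$. So these cells contribute $O(n^{2s-2\tau})$ to $\mathrm E\,n^{2s}T_n(R)$, which tends to $0$ because $\tau>s$. By the Cauchy–Schwarz inequality,
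$$\limsup_n\,n^{2s}\,\mathrm E|T_n(X)-T_n(B)|\le C(a+1-b).$$
Let $a\downarrow0$ and $b\uparrow1$. ∎

### 5.6 Proof of Theorem 4.2

(i) Here $A\in L^2$. If $\eta\perp\mathcal G_u$, both $\langle\xi,\eta\rangle$ and $\langle\dot M,\eta\rangle$ vanish on $]-\infty,u[$. Arguing as for (5.3), we get $A(t)\in\mathcal G_t$ for almost every $t$. Thus $A$ has a progressively measurable version for the completed filtration $\mathcal F_t$ generated by $\mathcal G_t$. On $[a',b]$, the process $W-W(a')$ is a Brownian motion for this filtration.

Restore the mean and put, for $a'<t<1$,
$$S(t)=\mu(t)+\int_0^{a'}k(t-u)\,\big(dM(u)+A(u)\,du\big).$$
Take $\psi\in C_c^\infty(]a',1[)$ equal to $1$ on $[a,b]$. Since $\beta\le1/2$, almost surely $\psi S\in H^{r+1}\subset H^\sigma$. Hence $A^\circ=\Lambda(\psi S)$ is square integrable, supported in $[a',\infty[$ and $\mathcal F_{a'}$-measurable. On $[a,b]$, relation (5.12) becomes
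$$X(t)=\int_{a'}^tk(t-u)\,d\widetilde W(u),\qquad\widetilde W(t)=W(t)-W(a')+\int_{a'}^t(A+A^\circ)\,du.$$

A Brownian motion plus the integral of an adapted, almost surely square integrable process has a law absolutely continuous with respect to Wiener measure (Liptser and Shiryaev, 2001, Theorem 7.4). The integrals of $X$ against test functions on $]a,b[$ are fixed continuous linear functionals of the path $\widetilde W$, and they generate the Borel sets of $C[a,b]$. So the law of $X$ on $[a,b]$ is absolutely continuous with respect to that of $\int_{a'}^tk(t-u)\,dW(u)$.

Two Gaussian laws are either equivalent or singular (the Feldman–Hájek theorem), so these two are equivalent. The second does not depend on $X$. Applying the same conclusion to the extremal process $B$ proves (i).

(ii) Choose $f$ with
$$f^{(r+1)}(t)=\frac{c_0}2\sum_{j\ge1}j^{-2}\cos(2^jt).$$
Let $X=L+\eta f$, with $\eta$ standard normal and independent of $L$. By Example 2, $X$ is extremal.

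Take $\psi\in C_c^\infty(]a,b[)$ with $\int\psi=2$. Set $\varphi_j(t)=j^2\psi(t)\cos(2^jt)$ and $\ell_j(x)=(-1)^{r+1}\int x\,\varphi_j^{(r+1)}$. The rapid decay of $\hat\psi$ gives $\ell_j(f)\to c_0/2$, and also
$$\operatorname{Var}\ell_j(L)\le\operatorname{Var}\ell_j(B)=\frac{c_\beta}{2\pi}\int|\hat\varphi_j(\lambda)|^2|\lambda|^{1-2\beta}d\lambda=O\big(j^42^{-j(2\beta-1)}\big).$$
These variances are summable. So, almost surely, $\ell_j(B)\to0$ while $\ell_j(X)\to c_0\eta/2\ne0$. The two laws are singular.

If $R\in H^{r+1+\delta}[a,b]$ with $\delta>0$, then $\ell_j(R)=O(j^22^{-j\delta})\to0$. Hence $X$ cannot be written as $B+R$ with such an $R$. ∎

### 5.7 Proof of Theorem 4.3

It suffices to prove that $D\equiv0$ on $\mathbb R\times\,]0,\infty[$.

Set $Z_n(t)=n^{-\beta}\big(Z(nt-n/2)-Z(-n/2)\big)$ for $t\in\mathbb R$, and let $X_n$ be its $r$-fold integral from $0$. Take for $\mathcal G_u$ the closed span of the increments of $Z_n$ on $]-\infty,u]$. Fix $\chi$ equal to $1$ on $[1/4,3/4]$.

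An index $n$ marks the quantities attached to $X_n$. By (4.2), $v_n(t,h)\ge1$ for $h\le t$. Thus Lemma 3.1 and steps (a)–(d) of Section 5.4 apply to $X_n$. The constants in Lemma 3.1 and (5.7) do not depend on $n$.

**Case 1: stationary increments.** Here $D(t,h)=D(h)$ and $D_n(t,h)=D(nh)$. Take $\varepsilon=1/n$ in (5.7), rescale $h$, and let $n\to\infty$. This gives $\int D\,\Psi_1\,dh=0$. Since $\hat g$ is analytic, $\Psi_1>0$ almost everywhere. By continuity, $D\equiv0$.

**Case 2: $\beta<1/2$.** The martingale part of $U_h(t)$ is orthogonal to $\mathcal G_{t-h}$. Hence $\Pi_{t-h}U_h(t)=\Pi_{t-h}(g_h*A)(t)$, and $\mathcal M(h)\le\gamma^2h\|A\|_2^2$.

As $h\to0$, we have $h^{-1/2}g_h*A\to\gamma A$ in $L^2$. Also $A(t)\in\mathcal G_t$ almost everywhere, as in Section 5.6, so $\Pi_{t-h}A(t)\to A(t)$ almost everywhere. Therefore
$$\mathcal M^*:=\sup_{h>0}\frac{\mathcal M(h)}h=\lim_{h\to0}\frac{\mathcal M(h)}h=\gamma^2\|A\|_2^2.$$

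Divide (3.1) by $\varepsilon\Psi(0)$ and let $\varepsilon\to0$. The weight $\Psi_\varepsilon(h)/(\varepsilon\Psi(0))$ is bounded by $h^{-2}$ and converges to it. The function $\mathcal V_n$ is nonnegative for $h\le h_0$, and the range $h>h_0$ contributes $O(\varepsilon^{1-2\beta})$. We obtain
$$\int_0^\infty\mathcal D_n\frac{dh}{h^2}+c\,\mathcal M_n^*\le\int_0^\infty\rho_n\frac{dh}{h^2},\qquad c=\frac1{\Psi(0)}\int_0^\infty\Phi(x)\frac{dx}x<\infty.\tag{5.13}$$

Use the index $\infty$ for the same quantities when $Z$ is a standard fBm. By invariance, $v_\infty(t,h)$ is constant for $h\le t$. This constant is at least $1$ by (4.2), and at most $1$ by (3.1) as $\varepsilon\to0$. So $\mathcal D_\infty=0$ and $\mathcal V_\infty=0$ on $]0,h_0]$, and the same passage to the limit gives an equality:
$$c\,\mathcal M_\infty^*=\int_0^\infty\rho_\infty\frac{dh}{h^2}.\tag{5.14}$$

The right side of (5.13) is bounded in $n$, and the measure $h^{-2}dt\,dh$ is invariant under our rescaling. Hence
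$$\mathcal E:=\int_0^\infty\!\!\int_{\mathbb R}D(t,h)\,\frac{dt\,dh}{h^2}\le\liminf_n\int_0^\infty\mathcal D_n\frac{dh}{h^2}<\infty.$$
For $\delta>0$, the integral of $D_n$ over $\{h\ge\delta\}$ equals that of $D$ over $\{h\ge n\delta\}$, so it tends to $0$. The functions $D_n$ are locally equicontinuous, so $D_n\to0$ pointwise. Thus the covariance of $Z_n$ converges to that of fBm on $\mathbb R^2$, and it is locally bounded uniformly in $n$.

This has three consequences:

- $\rho_n\to\rho_\infty$ pointwise, under the uniform bound of Lemma 3.1;
- $\liminf_n\mathcal J_n(h)\ge\mathcal J_\infty(h)$, by (5.1) and Fatou's lemma;
- $\limsup_nv_n\le v_\infty$, because $v_n$ is an infimum of variances, each of which converges.

The $v_n$ are uniformly bounded on $\operatorname{supp}\chi$. So (5.4) gives $\liminf_n\mathcal M_n(h)\ge\mathcal M_\infty(h)$ for every $h$, and then $\liminf_n\mathcal M_n^*\ge\mathcal M_\infty^*$. Comparing (5.13) with (5.14), we get $\mathcal E=0$. Hence $D\equiv0$.

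**Case 3: $\beta=1/2$.** If $r=0$, the two inequalities (4.2) give $D\equiv0$ directly.

If $r\ge1$, fix $t$ and put $\zeta(y)=Z(t-y^{1/r})$ and $\zeta^*(y)=y^{-1}\int_0^y\zeta$. Taylor's formula gives
$$r!\,\mathcal R(t,y^{1/r})=y\big(\zeta^*(y)-\zeta(y)\big).$$
The derivative of $\int_0^y\|\zeta\|^2-y\|\zeta^*(y)\|^2$ is $\|\zeta^*(y)-\zeta(y)\|^2$. This yields the Hardy-type identity
$$\int_0^y\|\zeta(x)-\zeta(y)\|^2dx=y\,\|\zeta^*(y)-\zeta(y)\|^2+\int_0^y\|\zeta^*(x)-\zeta(x)\|^2dx.$$
For Brownian motion, $\|\mathcal R(t,h)\|=\kappa h^s$. So by (4.2), the right side is at least its Brownian value, while the integrand on the left is at most its Brownian value. By continuity, $\|\zeta(x)-\zeta(y)\|^2=y^{1/r}-x^{1/r}$ for all $0\le x\le y$. Thus $D\equiv0$. ∎

## References

Blanke, D. and Vial, C. (2008). Assessing the number of mean square derivatives of a Gaussian process. *Stochastic Process. Appl.* 118.

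Cheridito, P. (2001). Mixed fractional Brownian motion. *Bernoulli* 7.

Dipierro, S. and Grunau, H.-C. (2017). Boggio's formula for fractional polyharmonic Dirichlet problems. *Ann. Mat. Pura Appl.* 196.

Hitsuda, M. (1968). Representation of Gaussian processes equivalent to Wiener process. *Osaka J. Math.* 5.

Hu, Y., Nualart, D. and Song, J. (2009). Fractional martingales and characterization of the fractional Brownian motion. *Ann. Probab.* 37.

Killip, R. and Simon, B. (2003). Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. of Math.* 158.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

Mandelbrot, B. B. and Van Ness, J. W. (1968). Fractional Brownian motions, fractional noises and applications. *SIAM Rev.* 10.

Mishura, Y. and Valkeila, E. (2011). An extension of the Lévy characterization to fractional Brownian motion. *Ann. Probab.* 39.

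Picard, J. (2011). Representation formulae for the fractional Brownian motion. *Séminaire de Probabilités XLIII*; arXiv:0912.3168.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27.

Plaskota, L., Ritter, K. and Wasilkowski, G. W. (2002). Average case complexity of weighted approximation and integration over $\mathbb R_+$. *J. Complexity* 18.

Rao, K. M. (1969). On decomposition theorems of Meyer. *Math. Scand.* 24.

Seleznjev, O. (2000). Spline approximation of random processes and design problems. *J. Statist. Plann. Inference* 84.

Shepp, L. A. (1966). Radon–Nikodym derivatives of Gaussian measures. *Ann. Math. Statist.* 37.
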